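# The Communication Cost of Distribution-Free Inference in Distributed Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-sized messages suffice for asymptotically valid inference in distributed quantile regression, provided the conditional density is smooth. We determine how much must be communicated if a confidence interval is to be valid in finite samples under the quantile restriction alone. Suppose that $N\ge p^3$ observations on $p$ covariates are spread over $m$ machines, each sending $B$ bits, and that $B$ and $N/m$ exceed $p$ by a polylogarithmic factor. On regular data, the shortest valid interval for one coefficient has length
$$N^{-1/2}\Big[1+\min\big\{(m^2p^3/N)^{1/4},\ (p^3/(mB))^{1/2}\big\}\Big]$$
up to logarithmic factors. Once $m$ exceeds $\sqrt{N/p^3}$, root-$N$ inference therefore requires order $p^3$ bits, and even an exchange of Hessian matrices can be insufficient. The lower bound covers all protocols, with any number of rounds. It is attained by a one-step interval whose linearization error is certified from the data. This interval remains valid when the machines sample from different distributions, and above the threshold it is asymptotically as short as the pooled Wald interval.

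## 1. Introduction

Much of the appeal of quantile regression lies in how little it assumes. If a conditional quantile is linear in the covariates, the signs of the errors are independent Bernoulli variables, whatever the shape of the conditional distribution. Coudin and Dufour (2009) and Chernozhukov et al. (2009) used this fact to construct confidence regions that are valid at every sample size. Their constructions use the pooled data, and intervals for single coefficients are obtained by projection.

Pooling is often impossible when the data belong to separate institutions. Averaging local fits (Volgushev et al., 2019) requires the number of machines $m$ to be small relative to $\sqrt N$. Tan, Battey and Zhou (2022), building on Jordan et al. (2019), removed this restriction. Their doubly smoothed procedure exchanges a few gradients per machine and yields a Wald interval as short, to first order, as the pooled one.

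The coverage of that interval is controlled by a Berry–Esseen bound. The bound depends on the Lipschitz constant of the conditional density and presumes that all machines sample from one distribution. Neither property follows from the quantile model, and an analyst who never sees the data is badly placed to check them. This raises the question of whether optimal inference is still cheap, and still free of conditions on $m$, when its validity rests on the quantile model alone.

We show that it is not, and identify the cost. With $B$ bits per machine, the length of the best distribution-free interval is $(1+\mathcal E)/\sqrt N$ up to logarithmic factors, where
$$\mathcal E=\Big(\frac{p^3}{N}\Big)^{1/4}+\min\Big\{p^{1/2},\ \Big(\frac{m^2p^3}{N}\Big)^{1/4},\ \Big(\frac{p^3}{mB}\Big)^{1/2}\Big\}.\tag{1}$$
The precise conditions are in Corollary 1. The first term does not involve communication. It reflects the classical requirement that $p^3/N$ be small in non-smooth estimation (He and Shao, 2000). Our subject is the second term. It shows that a scaling condition of the form $m\lesssim\sqrt{N/p^3}$ returns unless the total communication is cubic in $p$, however many rounds are allowed.

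Section 2 constructs the interval. The error of a one-step estimator is an exact pivot plus a remainder, and the remainder involves only observations near the fitted hyperplane. We bound it by an *audit* of about $p^2$ such observations. Section 3 shows that no protocol can do essentially better than sending these observations, unless each machine already holds that many.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $t_+=\max(t,0)$, and $\mathrm{sgn}(t)=2\cdot 1(t>0)-1$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\mathrm{KL}$ is relative entropy. Throughout,
$$L=\log N,\qquad \sigma=\sqrt{p/N}.$$
The quantile level $\tau$ and the miscoverage level $\alpha$ are fixed. Constants $c,C$ and those in $\lesssim$ depend only on $\tau$, $\alpha$ and the constants in (C1)–(C2) below. Terms $o(1)$ vanish as $N\to\infty$, uniformly in everything else.

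## 2. Distribution-Free Inference with Distributed Data

### 2.1 Model and communication protocols

Each of $m$ machines stores $n$ observations $(y_i,x_i)\in\mathbb R\times\mathbb R^p$ with $x_{i1}\equiv1$, and $N=mn$. The target is $a^{\rm T}\beta^*$ for a given unit vector $a$. Coverage is required under one assumption.

**(M)** The observations are independent, and $\mathbb P(y_i\le x_i^{\rm T}\beta^*\mid x_i)=\tau$ for every $i$.

This allows fixed designs and arbitrary differences between machines.

In a *$B$-bit protocol*, the machines write bits on a shared board. The contents of the board and public randomness determine who writes next. What a machine writes may also depend on its own data and private randomness. Each machine writes at most $B$ bits in all, and the number of rounds is unrestricted. Machine 1 then computes an interval $\widehat C$ from the board and its own data. The protocol is *distribution-free* if $\mathbb P(a^{\rm T}\beta^*\in\widehat C)\ge1-\alpha$ whenever (M) holds.

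No such interval can be short under every law in (M). We measure length on the class $\mathcal R$ of laws that satisfy (M) and the following conditions, which are essentially those of Tan et al. (2022).

**(C1)** The observations are identically distributed. Given $x$, the error $y-x^{\rm T}\beta^*$ has an $l_0$-Lipschitz density $f(\cdot\mid x)\le\bar f$ with $f(0\mid x)\ge\underline f>0$.

**(C2)** For all unit vectors $u$ and $t\geq0$, $\mathbb P(|x^{\rm T}u|\ge\upsilon t)\le2e^{-t^2/2}$. The eigenvalues of $\Sigma=\mathbb E(xx^{\rm T})$ are at least $\lambda_0>0$, and $\|\beta^*\|\le N$.

The bound on $\|\beta^*\|$ serves only to count digits. The constants are taken loose enough to admit the Gaussian model of Section 3.1. With $H=\mathbb E\{f(0\mid x)xx^{\rm T}\}$, the asymptotic variance of the pooled quantile regression estimator is
$$V_a=\tau(1-\tau)\,a^{\rm T}H^{-1}\Sigma H^{-1}a.$$

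### 2.2 Audited one-step intervals

A vanishing fraction of the data is used to compute pilot estimates $\tilde\beta$ of $\beta^*$ and $v$ of $H^{-1}a$. The remaining observations on machine $j$ form a set $\mathcal M_j$ of size $n_1$. Put $N_1=mn_1$; unqualified sums in this section run over $\cup_j\mathcal M_j$. Define $r_i=y_i-x_i^{\rm T}\tilde\beta$, $c_i=v^{\rm T}x_i$,
$$G(\beta)=\sum\{1(y_i\le x_i^{\rm T}\beta)-\tau\}x_i,\qquad \Delta_i(u)=1(r_i\le x_i^{\rm T}u)-1(r_i\le0).$$
The one-step estimator $\hat\theta=a^{\rm T}\tilde\beta-v^{\rm T}G(\tilde\beta)/N_1$ satisfies the identity
$$a^{\rm T}\beta^*-\hat\theta=\frac{v^{\rm T}G(\beta^*)}{N_1}-R(\beta^*-\tilde\beta),\qquad R(u)=\frac1{N_1}\sum c_i\Delta_i(u)-a^{\rm T}u.\tag{2}$$
Under (M), the first term has a known conditional distribution. To control the second, we certify that $\|\beta^*-\tilde\beta\|\le h$ and bound $R$ on the ball of radius $h$. The certificate uses
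$$A_i(e)=1(|r_i|\le c_0h)\{\mathrm{sgn}(r_i)\,x_i^{\rm T}e-c_0\}_+,\qquad\|e\|=1,$$
whose sum is a lower bound for the increase of $e^{\rm T}G$ over a distance $h$ in direction $e$.

Set $h=L^4\sigma$, $\alpha'=\alpha/(L+2)$ and $T=\lceil C_0L\rceil$. Here $C_0>0$ and $\eta,c_0\in(0,1)$ are tuning constants.

---

**Algorithm 1. Audited one-step interval.**

1. *Pilot.* Each machine reserves $2T+1$ batches of $\lfloor n/L^2\rfloor$ observations. Machine 1 posts the quantile regression estimate $\beta_0$ from its first batch. Below, "ave" is the average over a fresh batch from every machine. Iterate
$$\beta_{t+1}=\beta_t-\eta\,\mathrm{ave}\big[\{1(y\le x^{\rm T}\beta_t)-\tau\}x\big]$$
and set $\tilde\beta=\beta_T$. Then, from $v_0=0$, iterate
$$v_{t+1}=v_t-\eta\big(\mathrm{ave}\big[(2\sigma)^{-1}1(|y-x^{\rm T}\tilde\beta|\le\sigma)\,xx^{\rm T}v_t\big]-a\big)$$
and set $v=v_T$.

2. *Summaries.* Each machine posts its contributions to $G(\tilde\beta)$, $\sum\|x_i\|^2$, $\sum c_i^2$ and $\sum|c_i|^3$.

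3. *Audit.* Use (a) if $(mp/n)^{1/4}\le L^2p/\sqrt{mB}$, and (b) otherwise.

   (a) *Local audit.* Each machine posts its two terms in
$$\hat R=\frac1{N_1}\sum_{j=1}^m\sup_{\|u\|\le h}\Big|\sum_{i\in\mathcal M_j}c_i\Delta_i(u)-n_1a^{\rm T}u\Big|,\qquad \hat A=\sum_{j=1}^m\min_{\|e\|=1}\sum_{i\in\mathcal M_j}A_i(e).$$

   (b) *Central audit.* Let $\pi=\min\{1,B/(nhpL^3)\}$. Observation $i$ is selected, independently of the others, with probability
$$\pi_i=\frac{\pi h}{\max(h,|r_i|)}\,1(|r_i|\le2h\|x_i\|).$$
Let $W_i=1/\pi_i$ if it is selected and $W_i=0$ otherwise. The machines post $(x_i,r_i,W_i)$ for the selected observations, and their contributions to $\Gamma=\sum_{\pi_i>0}c_i^2/\pi_i$. Put
$$\hat R=\sup_{\|u\|\le h}\Big|\frac1{N_1}\sum W_ic_i\Delta_i(u)-a^{\rm T}u\Big|+\frac{\sqrt{\Gamma/\alpha'}}{N_1},\qquad\hat A=\alpha'\min_{\|e\|=1}\sum W_iA_i(e).$$

4. *Output.* Let $\varrho=\{\tau(1-\tau)\}^{-1/2}\sum|c_i|^3/(\sum c_i^2)^{3/2}$ and $\alpha''=\alpha-\alpha'-2\varrho$. If $\alpha''>0$ and
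$$\hat A>\|G(\tilde\beta)\|+\Big(\sum\|x_i\|^2/\alpha'\Big)^{1/2},\tag{3}$$
return the closed interval with endpoints
$$\hat\theta\pm\Big[\frac{\Phi^{-1}(1-\alpha''/2)}{N_1}\Big\{\tau(1-\tau)\sum c_i^2\Big\}^{1/2}+\hat R\Big].$$
Otherwise return $\mathbb R$.

---

Posted numbers are rounded to multiples of $N^{-10}$. Each selected observation is accompanied by the two bits $\mathrm{sgn}(r_i)$ and $1(|r_i|\le c_0h)$. The reported $\widehat C$ is the convex hull of all outputs compatible with the rounded messages of Steps 2 and 3. The protocol returns $\mathbb R$ if a step is undefined, a number exceeds $N^{10}$ in magnitude, or a machine would exceed its budget. It is therefore a $B$-bit protocol for all data.

**Theorem 1.** *For all $m,n,p,B$ and any tuning constants, Algorithm 1 is distribution-free.*

**Theorem 2.** *Suppose that $n\ge pL^9$, $B\ge pL^4$, and*
$$n\ge mp\quad\text{or}\quad mB\ge p^2L^4.\tag{4}$$
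*For suitable tuning constants and every law in $\mathcal R$, with probability $1-o(1)$,*
$$\sqrt N\,|\widehat C|\le2\Phi^{-1}(1-\alpha/2)\,V_a^{1/2}+o(1)+CL^7\mathcal E.$$

Condition (4) is automatic when $N\ge p^3$: its first alternative holds if $m\le p$, and its second if $m\ge p$. When $L^7\mathcal E\to0$, the interval has the first-order length of the pooled Wald interval.

**Remark 1.** These results concern communication. The optimizations in Step 3 are non-convex, and we do not claim that they can be solved in time polynomial in $p$. The central audit discloses individual records. The powers of $L$ have not been optimized.

## 3. The Price of Validity

### 3.1 A lower bound for interactive protocols

Take the last coefficient $\beta_p^*$ as the target. Let $\mathcal L^*$ be the infimum of those $\ell$ for which some distribution-free $B$-bit protocol satisfies $\mathbb P(|\widehat C|\le\ell)\ge1-\alpha$ throughout $\mathcal R$.

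**Theorem 3.** *Let $\alpha<1/3$, $3\le p\le n/4$ and $B\ge p$. For all sufficiently large $N$,*
$$\mathcal L^*\ge c\,N^{-1/2}(1+L^{-4}\mathcal E).$$
*This remains true if the $mB$ bits may be divided freely among the machines, and if coverage is required only for identically distributed observations.*

Together with Theorems 1 and 2, this gives the optimal trade-off.

**Corollary 1.** *Let $\alpha<1/3$ and $p\ge3$. Under the conditions of Theorem 2, for all sufficiently large $N$,*
$$1+L^{-4}\mathcal E\ \lesssim\ \sqrt N\,\mathcal L^*\ \lesssim\ 1+L^{7}\mathcal E.$$

When (4) fails, which is possible only for $N<p^3$, Theorem 3 still applies but we do not have a matching upper bound.

The proof compares two simple models. Let $d=p-2$, $q=\Phi^{-1}(\tau)$ and
$$x=(1,z^{\rm T},\xi)^{\rm T},\qquad y=z^{\rm T}\gamma+\varepsilon,\qquad(z,\varepsilon)\sim\mathcal N(0,I_{d+1}),\qquad\xi\in\{-1,1\}.$$
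In the *Gaussian model*, $\xi$ is an independent fair sign, so $\beta_p^*=0$. In the *perturbed model*,
$$\mathbb E(\xi\mid z,\varepsilon)=\lambda\psi(\varepsilon-q),\qquad\psi(t)=\sin(t/w)\,e^{-t^2/(2\sigma^2)},\qquad w=\sigma/L.\tag{5}$$
Since $\xi$ is binary, the conditional quantile is still linear, and $\beta_p^*$ is now at least of order $\lambda w$. The oscillation is finer than the precision $\sigma$ with which the pairs $(y_i,z_i)$ locate $\gamma$.

We show that, given the board, all but about $mB/p$ observations can be disregarded. Those that remain cannot detect the oscillation unless there are about $p/\lambda^2$ of them. An interval of length $N^{-1/2}$ must detect $\lambda\approx p^{-1/2}$, which forces $mB\gtrsim p^3$ up to logarithmic factors.

**Remark 2.** The perturbed error densities are infinitely differentiable and within a factor $1+o(1)$ of $\phi$. The proof permits any smaller $\lambda$, and $\lambda\le w^\kappa$ keeps their Hölder constant of order $\kappa\in(0,1]$ bounded. Theorem 3 therefore holds with $\mathcal E$ replaced by $\min\{\mathcal E,p^{1/2}(p/N)^{\kappa/2}\}$ even if coverage is required only over a sufficiently large fixed Hölder ball. For $\kappa<1/2$, the cubic cost persists when $N^{\kappa/(1+\kappa)}\ll p\ll N^{1/3}$. For $\kappa=1$ the new term is $p/\sqrt N$, so there is no conflict with Tan et al. (2022).

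### 3.2 Permissible scaling of the number of machines

In this subsection we ignore logarithmic factors and take $N\ge p^3$. Corollary 1 says that distribution-free intervals of length $N^{-1/2}$ exist if and only if
$$m\lesssim\sqrt{N/p^3}\qquad\text{or}\qquad mB\gtrsim p^3.$$
For the two message sizes in common use, this gives the following.

| Messages | $B$ | Root-$N$ length is impossible for | It is possible for every $m\lesssim N/p$ if and only if |
|---|---|---|---|
| Gradients | $p$ | $\sqrt{N/p^3}\ll m\ll p^2$ | $p\lesssim N^{1/7}$ |
| Hessians | $p^2$ | $\sqrt{N/p^3}\ll m\ll p$ | $p\lesssim N^{1/5}$ |

The difficult networks are those of intermediate size. A few large machines can audit themselves, while many small ones can each contribute a few records.

For example, let $N=p^4$ and $m=p^{5/4}$. The normal approximation of Tan et al. (2022) then applies. Nevertheless, every distribution-free interval based on gradient-sized messages is longer than theirs, somewhere in $\mathcal R$, by a factor $p^{3/8}$. With $B=p^{7/4}$ the loss disappears.

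### 3.3 Comparison with prior work

Volgushev et al. (2019), Chen et al. (2019) and Tan et al. (2022) communicate estimates, Hessians and gradients, respectively. Recent work shortens the messages further under sparsity (Chang et al., 2026). All of these analyses assume a smooth conditional density. Xie et al. (2025) obtain short intervals from pooled data under arbitrary noise contamination, with the noise independent of the covariates. To our knowledge, the communication cost of validity under (M) has not been determined before.

Algorithm 1 combines several established ideas. These are the sign pivot, one-step estimation (Bickel, 1975), and maximization over a preliminary confidence set (Berger and Boos, 1994; Chaudhuri and Zivot, 2011). The audit uses Horvitz–Thompson weights and the observation of Portnoy and Koenker (1997) that only points near the fit need be retained.

Standard lower bounds for distributed estimation (Duchi et al., 2014; Braverman et al., 2016; Barnes et al., 2020) give thresholds of order $mp$ in regular location models. Ours is closer to bounds for learning parities (Steinhardt et al., 2016; Garg et al., 2021) and hidden non-Gaussian directions (Dudeja and Hsu, 2024). Garg et al. prove a memory bound of order $d^2/\lambda$ for parities with bias $\lambda$. The cubic threshold requires the larger order $d^2/\lambda^2$, for total communication among interactive machines that each hold many observations.

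The hidden oscillation in (5) is modeled on continuous learning with errors (Bruna et al., 2021), but no hardness assumption is used. Splitting an input into revealed and unpredictable coordinates comes from lifting theorems (Raz and McKenzie, 1999; Göös et al., 2020). Treating noise as random erasure, and truncating symmetric polynomials, come from work on limited independence (Haramaty et al., 2018; Gopalan and Yehudayoff, 2020). The main new step is Lemma 6, in which erasures pay for the revealed coordinates.

## Appendix A. Proof of Main Results

### A.1 Supporting lemmas

The lemmas are proved in Appendix B. The first two assume the conditions of Theorem 2 and a law in $\mathcal R$.

**Lemma 1.** *For suitable $\eta$ and $C_0$, with probability $1-o(1)$,*
$$\|\tilde\beta-\beta^*\|\lesssim L^2\sigma,\qquad\|Hv-a\|\lesssim L^2\sigma^{1/2}.\tag{6}$$

**Lemma 2.** *Condition on the pilot. Take $M\le N$ further observations, weighted as in Step 3(b) with any $\pi\in(0,1]$. If $\mathbb E\,c(x)^4\lesssim1$, then*
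$$\mathbb E\sup_{\|u\|\le2h}\Big|\frac1M\sum_{i=1}^MW_ic(x_i)\Delta_i(u)-\mathbb E\,c(x_1)\Delta_1(u)\Big|\lesssim\sqrt{\frac{Lhp}{M\pi}},$$
$$\mathbb E\sup_{\|e\|=1}\Big|\frac1M\sum_{i=1}^MW_iA_i(e)-\mathbb EA_1(e)\Big|\lesssim\sqrt{\frac{hp}{M\pi}}.$$
*Both bounds hold with $\pi=1$ for unweighted averages. Moreover, $\mathbb E(\pi_i\mid x_i)\lesssim\pi hL$.*

For the remaining lemmas, $p\ge L^4$ and $N$ is large. A *record* is a triple $D=(z,r,\xi)\in\mathbb R^d\times\mathbb R\times\{-1,1\}$. Let $\mu$ be the law under which $(z,r)$ is standard normal and $\xi$ is an independent fair sign. Let $\nu_0=\mathcal N(0,I_d/(10N))$. Call a record *active* if $|r-q|\le L\sigma$, and put
$$\chi(D,s)=\xi\,1(|r-q|\le L\sigma)\,\psi(r-q-z^{\rm T}s),\qquad s\in\mathbb R^d.$$

**Lemma 3.** *If $\nu$ is a probability measure with $d\nu/d\nu_0\le e^d$, then*
$$\mu\Big\{D:\Big|\int\chi(D,s)\,\nu(ds)\Big|>N^{-5}\Big\}\le e^{-d/2}.$$

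Consider a joint law of records $(D_i)_{i\in J}$ that has a density with respect to $\mu^J$. Call it *unpredictable* if, for each $i$, the conditional $\mu$-density of $D_i$ given the other records exceeds $e^{d/4}$ with probability at most $N^{-4}$.

**Lemma 4.** *Let $0<\lambda\le1$ and $|J|\le N$. Suppose that $(D_i)_{i\in J}$ is unpredictable and that, almost surely, at most $d/(100\lambda^2)$ of these records are active. Then*
$$\nu_0\Big\{s:\mathbb E\prod_{i\in J}\{1+\lambda\chi(D_i,s)\}<1-2N^{-2}\Big\}\le e^{-d/10}.$$

Call a fixed family of records *generic* if the Gram matrix of any $d/(100L)$ or fewer of its vectors $z_i$ has smallest eigenvalue at least $d/4$.

**Lemma 5.** *Let $0<\theta\le1$. Let $(D_i)_{i\in I}$ be a generic family of at most $N$ records, of which at most $d/(\theta^2L^4)$ are active. If $\nu_0(\mathcal G^c)\le e^{-d/20}$, then*
$$\int_{\mathcal G}\prod_{i\in I}\{1+\theta\chi(D_i,s)\}\,\nu_0(ds)\ge1-o(1).$$

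**Lemma 6.** *Let $(D_1,\dots,D_n)$ have law $P$ with $\mathrm{KL}(P\|\mu^n)<\infty$. Let $b_1,\dots,b_n$ be fair bits, independent of each other and of the records. There is a sequential inspection of the records and bits that stops almost surely and partitions the indices into sets $I,O,J$. Conditionally on its history:*

1. *for $i\in I$, $b_i=1$ and $D_i$ is known;*
2. *for $i\in O$, $b_i=0$;*
3. *the records $(D_i)_{i\in J}$ are unpredictable, and $(b_i)_{i\in J}$ are fair bits independent of each other and of these records.*

*Moreover, $\mathbb E|I|\le10\,\mathrm{KL}(P\|\mu^n)/d$.*

### A.2 Proof of Theorem 1

Taking the convex hull and returning $\mathbb R$ only enlarge the interval, so we may assume that Steps 2–4 are exact. Condition on the pilot batches and all covariates. Then $u^*=\beta^*-\tilde\beta$, the $c_i$ and $\alpha''$ are fixed, and the indicators in $G(\beta^*)$ are independent Bernoulli($\tau$) variables. We may assume $\alpha''>0$.

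*Case $\|u^*\|\le h$.* The Berry–Esseen inequality for independent summands holds with a constant below one (Shevtsova, 2010). Hence
$$|v^{\rm T}G(\beta^*)|\le\Phi^{-1}(1-\alpha''/2)\Big\{\tau(1-\tau)\sum c_i^2\Big\}^{1/2}$$
except with probability $\alpha''+2\varrho=\alpha-\alpha'$.

Under the local audit, $|R(u^*)|\le\hat R$ always. Under the central audit, $\Delta_i(u^*)\ne0$ implies $\pi_i>0$. Given the data, $\sum W_ic_i\Delta_i(u^*)$ is thus unbiased for $\sum c_i\Delta_i(u^*)$, with variance at most $\Gamma$. Chebyshev's inequality gives $|R(u^*)|\le\hat R$ except with probability $\alpha'$. Coverage follows from (2).

*Case $\|u^*\|>h$.* Put $e=u^*/\|u^*\|$. Every product $x_i^{\rm T}e\,\Delta_i(u^*)$ is non-negative. If $A_i(e)>0$, then $\mathrm{sgn}(r_i)x_i^{\rm T}u^*>c_0h\ge|r_i|$, so $\Delta_i(u^*)=\mathrm{sgn}(r_i)$. Therefore
$$\sum A_i(e)\le e^{\rm T}\{G(\beta^*)-G(\tilde\beta)\}\le\|G(\beta^*)\|+\|G(\tilde\beta)\|.$$
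By Markov's inequality, each of the events $\|G(\beta^*)\|^2>\sum\|x_i\|^2/\alpha'$ and $\hat A>\sum A_i(e)$ has probability at most $\alpha'$. Outside them, (3) fails and $\widehat C=\mathbb R$. Since $2\alpha'\le\alpha$, the proof is complete. ∎

### A.3 Proof of Theorem 2

Condition on a pilot satisfying (6). Since $\sigma^2\le L^{-9}$, both $h$ and $L^2\sigma^{1/2}$ are $o(1)$. Also $N_1/N\to1$. Chebyshev's inequality gives $\varrho=o_{\mathbb P}(1)$ and $\tau(1-\tau)\sum c_i^2/N_1=V_a+o_{\mathbb P}(1)$. It remains to verify (3), bound $\hat R$, and account for finite messages.

Let $K_0=n_1h$ for the local audit and $K_0=N_1\pi h$ for the central audit. In the second case $K_0\asymp\min\{Nh,mB/(pL^3)\}$. Condition (4) and the rule in Step 3 ensure $K_0\gtrsim pL$ in both cases.

*The certificate.* By (C2) and Hölder's inequality, $\mathbb E|x^{\rm T}e|$ is bounded below over unit vectors. Take $c_0$ to be half of such a lower bound. On $[-c_0h,c_0h]$, the conditional density of $r_i$ is at least $\underline f-l_0\{h+|x_i^{\rm T}(\tilde\beta-\beta^*)|\}$. Hence
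$$\mathbb EA_i(e)\ge c_0h\{c_0\underline f-O(h)\}\gtrsim h.$$
By Lemma 2, the fluctuations are $O_{\mathbb P}(h\sqrt{p/K_0})=o_{\mathbb P}(h)$. For the local audit, this follows by applying the lemma to each machine and averaging. Thus $\hat A\gtrsim Nh/L=L^3N\sigma$ with probability $1-o(1)$.

By (6) and Markov's inequality, the right side of (3) is $O(L^2N\sigma)$ with probability $1-o(1)$. So (3) holds.

*The remainder.* Lipschitz continuity of the density gives $\mathbb E\,c_i\Delta_i(u)=v^{\rm T}Hu+O(h^2)$ for $\|u\|\le2h$. Also
$$\mathbb E\Gamma\lesssim(Nh/\pi)\,\mathbb E(c_i^2\|x_i\|^2)\lesssim Nhp/\pi.$$
Lemma 2, (6) and Markov's inequality show that, with probability $1-o(1)$,
$$\hat R\lesssim h^2+hL^2\sigma^{1/2}+L^{3/2}h\sqrt{p/K_0}.$$
The first two terms are $O(L^6\sigma^{3/2})$. The last is of order at most $L^{7/2}\sigma(mp/n)^{1/4}$ for the local audit, and at most $L^{7/2}\sigma^{3/2}+L^7\sigma p/\sqrt{mB}$ for the central audit. By (4) and the rule in Step 3, $\sqrt N\hat R\lesssim L^7\mathcal E$.

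*Finite messages.* With probability $1-o(1)$, no posted number exceeds $N^{10}$. Apart from selected observations, each machine writes $O(pL^2)$ bits. The number it selects is binomial with mean $O(n\pi hL)=O(B/(pL^2))$, while its budget accommodates $cB/(pL)\ge cL^3$ of them. Chernoff's bound makes an overflow on any machine an event of probability $o(1)$.

On the events above, rounding has a negligible effect on every quantity except the discontinuous $\Delta_i(u)$. Let $e_1$ be the first coordinate vector. Because $x_{i1}=1$, every compatible value of $\Delta_i(u)$ lies between $\Delta_i(u-N^{-5}e_1)$ and $\Delta_i(u+N^{-5}e_1)$. These shifts change expectations by $O(N^{-5})$. Applying Lemma 2 to the positive and negative parts of $c_i$ therefore gives the same bound on $\hat R$. ∎

### A.4 Proof of Theorem 3

Take a distribution-free protocol with $\mathbb P(|\widehat C|\le\ell)\ge1-\alpha$ on $\mathcal R$, and let
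$$E=\{0\in\widehat C,\ |\widehat C|\le\ell\}.$$
This event has probability at least $1-2\alpha$ under a law in $\mathcal R$ with $\beta_p^*=0$. It has probability at most $\alpha$ under a law in (M) with $\beta_p^*>\ell$.

Adding $cN^{-1/2}\xi$ to $y$ in the Gaussian model changes the law of the sample by $O(c)$ in total variation. Since $\alpha<1/3$, this gives $\ell\gtrsim N^{-1/2}$. As $\mathcal E\le2\sqrt p$, the theorem follows for $p<L^4$.

Now let $p\ge L^4$ and set
$$K=\max\{p,\ n\sigma,\ \min(N\sigma,mB/p)\},\qquad\lambda=L^{-3}\sqrt{p/K}.$$
Then $\sqrt N\lambda w=L^{-4}p/\sqrt K\asymp L^{-4}\mathcal E$, so it suffices to show $\ell\gtrsim\lambda w$.

**Step 1: separation.** The function $\varphi(t)=\phi(q+t)e^{-t^2/(2\sigma^2)}$ satisfies $\int|\varphi''|\lesssim1/\sigma$. Two integrations by parts give
$$\int_{-\infty}^0\sin(t/w)\varphi(t)\,dt=-w\phi(q)+O(w/L),\qquad\int_{-\infty}^\infty\sin(t/w)\varphi(t)\,dt=O(w/L).$$
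In the perturbed model, therefore,
$$\mathbb P(\varepsilon\le q\mid\xi=\pm1)=\tau\mp\lambda w\phi(q)\{1+o(1)\}.$$
The two conditional densities of $\varepsilon$ are positive and at most one, and $(\varepsilon,\xi)$ is independent of $z$. Let $q_\pm$ be their $\tau$-quantiles. Then (M) holds with
$$\beta_p^*=(q_+-q_-)/2\ge\lambda w\phi(q)/2.$$

Give $\gamma$ the prior $\mathcal N(0,I_d/N)$, and write $\mathbb P_0$ and $\mathbb P_1$ for the resulting Gaussian and perturbed mixtures. If $\ell<\lambda w\phi(q)/2$, then $\mathbb P_0(E)\ge1-2\alpha-o(1)$ and $\mathbb P_1(E)\le\alpha$. We obtain a contradiction by proving
$$\mathbb P_1(E)\ge\mathbb P_0(E)-o(1).\tag{7}$$
In doing so we may alter either mixture by $o(1)$ in total variation.

**Step 2: making the machines independent.** We use the following bound (Davidson and Szarek, 2001). For a $k\times l$ standard normal matrix with $k\le l$, each of the events $s_{\max}>\sqrt l+\sqrt k+t$ and $s_{\min}<\sqrt l-\sqrt k-t$ for its extreme singular values has probability at most $e^{-t^2/2}$.

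Given $\gamma$, draw independent $g_j\sim\mathcal N(\gamma,I_d/(9n))$ for $j=1,\dots,m$. Let $Z_j$ be the $n\times d$ matrix of the $z_i$ on machine $j$. Generate that machine's responses from $\mathcal N(Z_jg_j,S_j)$, where
$$S_j=I_n-1(\|Z_j\|\le2\sqrt n)\,Z_jZ_j^{\rm T}/(9n).$$
Except with probability $me^{-n/8}=o(1)$, all the indicators equal one. In that case, integrating out $g_j$ gives $\mathcal N(Z_j\gamma,I_n)$, as required.

Put $\bar g=9\sum_jg_j/(10m)$ and $s=\gamma-\bar g$. By Gaussian conjugacy, $s\sim\nu_0$, independently of $g=(g_j)$ and all $(z_i,y_i)$. Define the records
$$D_i=(z_i,r_i,\xi_i),\qquad r_i=y_i-z_i^{\rm T}\bar g=\varepsilon_i+z_i^{\rm T}s.$$
Under $\mathbb P_0$ and given $g$, the machines are independent. Let $P_j$ be the conditional law of the records on machine $j$. The matrix $S_j$ has at most $d$ eigenvalues different from one, all in $[5/9,1]$, and $\mathbb E\|g_j-\bar g\|^2\le d/(2n)$. The Gaussian relative entropy formula gives
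$$\mathbb E\,\mathrm{KL}(P_j\|\mu^n)\le\tfrac n2\,\mathbb E\|g_j-\bar g\|^2+d/10\le p.\tag{8}$$

With probability $1-o(1)$, $\max_i|z_i^{\rm T}s|\le L\sigma/2$. On this event, inactive records have $|\psi(\varepsilon_i-q)|\le e^{-L^2/8}$. We may thus make their signs fair under $\mathbb P_1$. Given $g$, the likelihood ratio of the records becomes $\int\prod_i\{1+\lambda\chi(D_i,s)\}\nu_0(ds)$.

On the same event, active records have $|\varepsilon_i-q|\le2L\sigma$. The following therefore hold with $\mathbb P_0$-probability $1-o(1)$:

- each machine has at most $n_*=CL(n\sigma+1)$ active records;
- there are at most $CLN\sigma$ active records in all;
- the full family of records is generic.

The first two follow from Chernoff's bound. The third follows from the singular value bound with $t=\sqrt d/3$ and a union over at most $e^{d/50}$ subsets.

**Step 3: revealing few records.** Attach independent fair bits $b_i$ to the records under $\mathbb P_0$. Extend $\mathbb P_1$ by giving it the likelihood ratio
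$$\Lambda=\int\prod_{i=1}^N\{1+2\lambda b_i\chi(D_i,s)\}\,\nu_0(ds).$$
Averaging over the bits recovers the previous ratio, so the law of the data is unchanged.

Fix $g$ and all the randomness of the protocol. Append $1_E$ to the board, together with one flag per machine stating whether it has at most $n_*$ active records. The resulting transcript $\Pi$ has entropy at most $mB+m+1$.

The inputs that produce a given transcript form a product set. Under $\mathbb P_0$, the machines therefore remain independent given $\Pi$, with laws $P_{j,\Pi}$, say. Conditioning on $\Pi$ raises expected relative entropy by exactly the entropy of $\Pi$. By (8),
$$\sum_j\mathbb E\,\mathrm{KL}(P_{j,\Pi}\|\mu^n)\le mp+mB+m+1\le4mB.$$

Apply Lemma 6 on each machine with the law $P_{j,\Pi}$, obtaining sets $I_j,O_j,J_j$. The set $I=\cup_jI_j$ has expected size at most $40mB/d$. Let $\mathcal F$ be generated by $g$, the protocol's randomness, $\Pi$ and the inspection histories. Each inspection involves one machine only, so the machines are still independent given $\mathcal F$. Hence
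$$\mathbb E_0(\Lambda\mid\mathcal F)=\int\prod_{i\in I}\{1+2\lambda\chi(D_i,s)\}\prod_{j=1}^m\mathbb E_0\Big[\prod_{i\in J_j}\{1+\lambda\chi(D_i,s)\}\,\Big|\,\mathcal F\Big]\nu_0(ds).\tag{9}$$

**Step 4: conclusion.** Consider the event in $\mathcal F$ that all flags are favorable and that the records in $I$ are generic, with at most $CL\min(N\sigma,mB/p)$ of them active. By Step 2 and Markov's inequality, it has $\mathbb P_0$-probability $1-o(1)$.

On this event, the numbers of active records in $I$ and in each $J_j$ are $O(LK)$. Since $\lambda^2LK=p/L^5$, Lemma 4 applies to every $J_j$, and Lemma 5 applies to $I$ with $\theta=2\lambda$.

By Lemma 4, the product over $j$ in (9) is at least $1-2/N$ on a set $\mathcal G$ with $\nu_0(\mathcal G^c)\le me^{-d/10}\le e^{-d/20}$. The integrand is non-negative elsewhere. Lemma 5 now gives $\mathbb E_0(\Lambda\mid\mathcal F)\ge1-o(1)$. Finally, $E\in\mathcal F$, so $\mathbb P_1(E)=\mathbb E_0\{1_E\,\mathbb E_0(\Lambda\mid\mathcal F)\}$. This proves (7). ∎

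## Appendix B. Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Under (C1)–(C2), the quantile regression estimator from $k\gtrsim p+t$ observations has error $O(\sqrt{(p+t)/k})$ with probability at least $1-2e^{-t}$ (Pan and Zhou, 2021, Theorem 2.1). Taking $t=L$ gives $\|\beta_0-\beta^*\|=o(1)$ with probability $1-o(1)$.

The eigenvalues of $H$ are bounded above and away from zero. Choose $\eta$ so that $\eta\|H\|\le1/2$. The population gradient at $\beta$ is $H(\beta-\beta^*)+O(\|\beta-\beta^*\|^2)$, and each batch average has mean squared error $O(L^2\sigma^2)$. By Chebyshev's inequality, all $T$ errors, including rounding, are $O(L^2\sigma)$ except with probability $O(1/L)$. Inductively,
$$\|\beta_{t+1}-\beta^*\|\le(1-c)\|\beta_t-\beta^*\|+CL^2\sigma.$$
This gives the first bound for large $C_0$.

Given $\tilde\beta$, let $\tilde H=\mathbb E\{(2\sigma)^{-1}1(|y-x^{\rm T}\tilde\beta|\le\sigma)xx^{\rm T}\}$. By (C1), $\|\tilde H-H\|\lesssim L^2\sigma$. The batch estimate of $\tilde Hv_t$ has mean squared error of order at most
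$$\frac{L^2}{N\sigma}\,\mathbb E\{\|x\|^2(x^{\rm T}v_t)^2\}\lesssim L^2\sigma\|v_t\|^2.$$
The same argument therefore gives
$$\|v_{t+1}-\tilde H^{-1}a\|\le(1-c)\|v_t-\tilde H^{-1}a\|+CL^2\sigma^{1/2}(1+\|v_t\|).$$
Since $L^2\sigma^{1/2}=o(1)$, the iterates stay bounded, and the second bound follows. ∎

### B.2 Proof of Lemma 2

The conditional density of $r_i$ is at most $\bar f$, so
$$\mathbb E(\pi_i\mid x_i)\le\pi h\{1+2\bar f\log(e/h)\}\lesssim\pi hL.$$
The weighted averages are unbiased, because their unweighted summands vanish whenever $\pi_i=0$. Let $t_0=C\sqrt L$, and split the first average according to whether $|r_i|\le t_0h$.

For the part with $|r_i|\le t_0h$, the dependence on $u$ is through half-spaces. The class is thus VC-subgraph with index $O(p)$. Its envelope $F=W|c(x)|1(|r|\le t_0h)$ has $\mathbb EF^2\lesssim t_0^2h/\pi$. For such a class, the expected supremum of the centered average is $O(\sqrt{p\,\mathbb EF^2/M})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This is of the required order.

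For the other part, let $\iota_i$ indicate selection and put $\zeta(t)=(2|t|-t_0)_+$. If $|r_i|>t_0h$ and $\Delta_i(u)\ne0$, then $t_0h<|r_i|\le|x_i^{\rm T}u|$. Hence
$$W_i|\Delta_i(u)|1(|r_i|>t_0h)\le\iota_i\,\zeta(x_i^{\rm T}u/h)/\pi.$$
For large $C$, (C2) shows that the right side, multiplied by $|c(x_i)|$, has mean $O(hL/N)$. The function $\zeta$ is 2-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum of the corresponding centered average by
$$\frac C{M\pi}\big[M\,\mathbb E\{\iota_1c(x_1)^2\|x_1\|^2\}\big]^{1/2}\lesssim\sqrt{\frac{Lhp}{M\pi}}.$$
This proves the first inequality.

The second follows by contraction applied to $t\mapsto(t-c_0)_+$, since $\mathbb E\{W^21(|r|\le c_0h)\|x\|^2\}\lesssim hp/\pi$. For unweighted averages, take $\pi=1$ and apply Jensen's inequality conditionally on the data. ∎

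### B.3 Proof of Lemma 3

Let $\rho$ be the Lebesgue density of $\sqrt{10N}\,s$ under $\nu$, and $\hat\rho$ its characteristic function. Then $\|\rho\|_\infty\le e^d(2\pi)^{-d/2}$. For $k\ge2$ and $k'=k/(k-1)$, the sharp Hausdorff–Young inequality (Beckner, 1975) states that
$$\int|\hat\rho|^k\le(2\pi)^d\{(k')^{k-1}/k\}^{d/2}\,\|\rho\|_{k'}^k.$$
Here $(k')^{k-1}\le e$ and $\|\rho\|_{k'}^k\le\|\rho\|_\infty$. Bounding the Gaussian density by its maximum gives, for $z\sim\mathcal N(0,I_d)$ and $t>0$,
$$\mathbb E|\hat\rho(tz)|^k\le e^d\{e/(kt^2)\}^{d/2}.\tag{10}$$

We have the representation
$$\psi(t)=\mathrm{Im}\,\mathbb E\,e^{\mathrm iVt},\qquad V\sim\mathcal N(L/\sigma,\sigma^{-2}),\qquad\mathbb P\{V<L/(2\sigma)\}\le e^{-L^2/8}.\tag{11}$$
Thus $|\int\chi(D,s)\nu(ds)|\le e^{-L^2/8}+Y(z)$, where
$$Y(z)=\mathbb E_V\big[|\hat\rho(Vz/\sqrt{10N})|\,1\{V\ge L/(2\sigma)\}\big].$$
On the indicated event, $V^2/(10N)\ge L^2/(40p)$. Take $k=40e^5p/L^2$. Jensen's inequality and (10) give $\mathbb EY^k\le e^{-d}$. Therefore $\mathbb P(Y>N^{-6})\le e^{6kL-d}\le e^{-d/2}$ for large $N$. ∎

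### B.4 Proof of Lemma 4

Suppose that the set in the statement has measure greater than $e^{-d/10}$, and let $\nu$ be $\nu_0$ conditioned on it. Number the records $1,\dots,k$. Define functions of $s$ by $M_0=1$ and
$$\bar M_{i-1}=M_{i-1}1(M_{i-1}\le e^{d/10}),\qquad M_i=\bar M_{i-1}\{1+\lambda\chi(D_i,\cdot)\}.$$
Then $M_k\le\prod_i\{1+\lambda\chi(D_i,\cdot)\}$. Call step $i$ *bad* if, for $l=1$ or $l=2$,
$$\int\bar M_{i-1}^l\,d\nu\ge\frac14\quad\text{and}\quad\Big|\int\bar M_{i-1}^l\,\chi(D_i,\cdot)\,d\nu\Big|>N^{-5}\int\bar M_{i-1}^l\,d\nu.$$

Under the first inequality, the probability measure proportional to $\bar M_{i-1}^l\nu$ has $\nu_0$-density at most $4e^{3d/10}\le e^d$. It depends only on earlier records. By Lemma 3, when the other records are fixed, the values of $D_i$ that make step $i$ bad have $\mu$-measure at most $2e^{-d/2}$. By unpredictability, step $i$ is bad with probability at most $N^{-4}+2e^{-d/4}\le N^{-3}$.

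Suppose that no step is bad, and let $k_i$ count the active records among the first $i$. We claim that
$$\int M_i\,d\nu\ge1-2iN^{-5},\qquad\int M_i^2\,d\nu\le\exp(2iN^{-5}+\lambda^2k_i)\le2e^{d/100}.$$
This is clear for $i=0$. If it holds for $i-1$, truncation lowers the first integral by at most $e^{-d/10}\cdot2e^{d/100}\le N^{-5}$. In particular, $\int\bar M_{i-1}\,d\nu\ge1/2$ and $\int\bar M_{i-1}^2\,d\nu\ge1/4$. Since step $i$ is not bad,
$$\int M_i\,d\nu\ge(1-N^{-5})\int\bar M_{i-1}\,d\nu,$$
$$\int M_i^2\,d\nu\le\{1+2N^{-5}+\lambda^2(k_i-k_{i-1})\}\int\bar M_{i-1}^2\,d\nu,$$
which completes the induction.

Consequently $\int\mathbb EM_k\,d\nu\ge(1-N^{-2})(1-2N^{-4})\ge1-2N^{-2}$. This contradicts the choice of $\nu$. ∎

### B.5 Proof of Lemma 5

Remove the inactive records, whose factors equal one. Then $\theta^2|I|\le d/L^4$. Put $a_i=\theta\chi(D_i,s)$ with $s\sim\nu_0$. Let $k$ be the largest even integer not exceeding $d/(100L)$, and let $t=\lfloor k/(4L)\rfloor\asymp d/L^2$.

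*Low-order moments.* For $S\subseteq I$ with $|S|\le k$, genericity shows that the Gaussian vector $(z_i^{\rm T}s)_{i\in S}$ has covariance at least $(\sigma^2/50)I_{|S|}$. It is thus distributed as a Gaussian vector $U$ plus independent $\mathcal N(0,\sigma^2/50)$ coordinates. Given $U$, the $a_i$ are independent. By (11), their conditional means are at most $\theta(e^{-L^2/8}+e^{-L^2/400})\le\theta N^{-3}$ in magnitude. For integers $l_i\ge1$, it follows that
$$\Big|\mathbb E\prod_{i\in S}a_i^{l_i}\Big|\le\theta^{\sum l_i}\,N^{-3\#\{i:\,l_i=1\}}.\tag{12}$$

Let $Y_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero, and all their higher moments are at least one. Put $X=\sum a_i$. Expanding $X^k$ and comparing terms by (12) gives
$$(\mathbb EX^k)^{1/k}\le\theta\Big[\mathbb E\Big\{\sum_{i\in I}(N^{-3}+Y_i)\Big\}^k\Big]^{1/k}\le1+C\sqrt{k\theta^2|I|}\lesssim d/L^{5/2},$$
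where the second step uses Hoeffding's inequality. Hence $\nu_0(|X|>t/8)\le e^{-k}$ for large $N$.

*Truncating the product.* Let $e_l$ be the $l$th elementary symmetric polynomial in the $a_i$, and put $Q=\sum_{l\le t}e_l$. Then $|Q|\le(N+1)^t\le e^{k/2}$, and (12) gives $\mathbb EQ\ge1-2N^{-2}$.

If $|X|\le t/8$, then for complex $\zeta$ with $|\zeta|=e$,
$$\Big|\prod_i(1+\zeta a_i)\Big|\le\exp\Big(e|X|+\frac{e^2}2\sum a_i^2\Big)\le e^{t/2}.$$
Cauchy's coefficient estimate gives $|e_l|\le e^{t/2-l}$, so $|\prod_i(1+a_i)-Q|\le e^{-t/2}$. Since the product is non-negative, we may restrict the integral to $\mathcal G\cap\{|X|\le t/8\}$. This yields
$$\int_{\mathcal G}\prod_i(1+a_i)\,d\nu_0\ge1-2N^{-2}-e^{k/2}(e^{-k}+e^{-d/20})-e^{-t/2}=1-o(1).\qquad∎$$

### B.6 Proof of Lemma 6

Start with $J=\{1,\dots,n\}$. At each stage, let $P'$ be the conditional law of $(D_i)_{i\in J}$ given the history, and put $\Psi=\mathrm{KL}(P'\|\mu^J)$. Stop if $P'$ is unpredictable.

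Otherwise, take the least $i$ that violates the definition. Let $E_i$ be the event that the conditional density of $D_i$ given the other records in $J$ exceeds $e^{d/4}$. Then $\pi=P'(E_i)>N^{-4}$. By Markov's inequality, every section of $E_i$ in coordinate $i$ has $\mu$-measure at most $e^{-d/4}$.

Ask whether $E_i$ occurs. If it does not, go to the next stage. If it does, inspect $b_i$:

- if $b_i=1$, reveal $D_i$ and move $i$ from $J$ to $I$;
- if $b_i=0$, move $i$ from $J$ to $O$ without revealing $D_i$.

Each stage removes an index with probability greater than $N^{-4}$, so the procedure stops almost surely. The bits in the final set $J$ have never been inspected. Properties 1–3 follow.

It remains to count the removed indices. Conditioning on the answer raises the expectation of $\Psi$ by the entropy of the answer, which is at most $\pi\log(e/\pi)\le5\pi L$. After a positive answer, there are two equally likely cases.

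If $D_i$ is revealed, the chain rule shows that the expectation of $\Psi$ does not increase. If $i$ is moved to $O$, the chain rule shows that $\Psi$ falls by the conditional relative entropy of $D_i$ given the other records. That conditional law is carried by a section of $E_i$, so the fall is at least $d/4$.

The expected change in $\Psi$ is therefore at most $\pi(5L-d/8)\le-\pi d/10$, while an index is removed with probability $\pi$. Thus $\Psi+(d/10)(|I|+|O|)$ is a non-negative supermartingale started at $\mathrm{KL}(P\|\mu^n)$. Fatou's lemma gives the bound on $\mathbb E|I|$. ∎

## References

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* **21**.

Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics* **102** 159–182.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* **89** 1012–1016.

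Bickel, P. J. (1975). One-step Huber estimates in the linear model. *Journal of the American Statistical Association* **70** 428–434.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proceedings of STOC*.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. In *Proceedings of STOC*.

Chang, J., Jiang, Y., Yang, L. and Zhou, W.-X. (2026). Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.

Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. *Journal of Econometrics* **164** 239–251.

Chen, X., Liu, W. and Zhang, Y. (2019). Quantile regression under memory constraint. *Annals of Statistics* **47** 3244–3273.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *Journal of Econometrics* **152** 93–103.

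Coudin, E. and Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. *Econometrics Journal* **12** S19–S49.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366.

Duchi, J. C., Jordan, M. I., Wainwright, M. J. and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics* **52**.

Garg, S., Kothari, P. K., Liu, P. and Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. In *Proceedings of APPROX/RANDOM*.

Göös, M., Pitassi, T. and Watson, T. (2020). Query-to-communication lifting for BPP. *SIAM Journal on Computing* **49**.

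Gopalan, P. and Yehudayoff, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory of Computing* **16**.

Haramaty, E., Lee, C. H. and Viola, E. (2018). Bounded independence plus noise fools products. *SIAM Journal on Computing* **47** 493–523.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis* **73** 120–135.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association* **114** 668–681.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Pan, X. and Zhou, W.-X. (2021). Multiplier bootstrap for quantile regression: Non-asymptotic theory under random design. *Information and Inference* **10** 813–861.

Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise. *Statistical Science* **12** 279–300.

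Raz, R. and McKenzie, P. (1999). Separation of the monotone NC hierarchy. *Combinatorica* **19** 403–435.

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics* **82** 862–864.

Steinhardt, J., Valiant, G. and Wager, S. (2016). Memory, communication, and statistical queries. In *Proceedings of COLT*.

Tan, K. M., Battey, H. and Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *Journal of Machine Learning Research* **23**. arXiv:2110.13113.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Annals of Statistics* **47** 1634–1662.

Xie, D., Gao, C. and Lafferty, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.
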